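\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\rset}{\mathbf{R}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\prox}{\operatorname{prox}}
\newcommand{\Step}{\operatorname{Step}}
\newcommand{\Trial}{\operatorname{Trial}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\BO}{\mathcal{O}}
\newcommand{\T}{\mathcal{T}}

\title{Total complexity of the Inexact Proximal Point Algorithm\\ with constant stepsize under H\"olderian Growth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
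\noindent The cost of an inexact proximal point method is usually estimated by multiplying the number of outer iterations by the cost of one inner solve. We determine the true cost, up to logarithmic factors, for the constant stepsize algorithm (IPPA) studied by P\u atra\c scu and Irofti, allowing any inner routine, randomization and reuse of information. If the first proximal step has length at most $D$, then $K$ iterations of accuracy $\delta$ cost as much as $\min\{K,\sqrt K D/\delta\}$ inner solves. Under $\gamma$-H\"olderian growth with $\gamma>2$ and bounded subgradients, reaching distance $\epsilon$ takes $\tilde\Theta(\epsilon^{-(5\gamma-6)/2})$ subgradients with the best admissible tolerances. This lies strictly between the product estimate $\epsilon^{-(3\gamma-4)}$ and the complexity $\epsilon^{-2(\gamma-1)}$ of the minimization problem. We also find the exact exponent for $\nu$-H\"older continuous gradients. It matches the exponent of optimal methods only when $\nu=1$, and for $\nu<1$ momentum does not close the gap.
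\end{abstract}

\section{Introduction}

We consider the composite convex problem
\begin{equation}\label{problem}
F^*=\min_{x\in\rset^n}\ \{F(x):=f(x)+\psi(x)\},
\end{equation}
with nonempty optimal set $X^*$. The function $\psi$ is proper, closed and convex, and its values and proximal mapping are available for free. The convex function $f:\rset^n\to\rset$ is known only through a first-order oracle. For some $\nu\in[0,1]$ its subgradients satisfy
\begin{equation}\label{holder}
\norm{f'(x)-f'(y)}\le L\norm{x-y}^\nu\qquad\forall x,y\in\rset^n,
\end{equation}
so $\nu=0$ covers nonsmooth functions with bounded subgradients. Our main interest is in objectives with H\"olderian growth:
\[
\gamma\text{-HG}:\qquad F(x)-F^*\ge\sigma\dist_{X^*}^\gamma(x)\qquad\forall x\in\dom F .
\]
For $\gamma>1+\nu$, the optimal number of oracle calls for reaching $\dist_{X^*}(x)\le\epsilon$ has order $\epsilon^{-2(\gamma-1-\nu)/(1+3\nu)}$ \cite{NemNes,RouAsp}. When $\nu=0$, restarted subgradient schemes attain it \cite{YanLin,JohMou}.

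The Inexact Proximal Point Algorithm (IPPA), which goes back to \cite{Roc}, fixes a stepsize $\mu>0$ and tolerances $\delta_k>0$, and asks for points satisfying
\begin{equation}\label{ippa}
\norm{x^{k+1}-\prox^F_\mu(x^k)}\le\delta_k .
\end{equation}
P\u atra\c scu and Irofti \cite{PatIro} bound its number of iterations by $\BO(\log(1/\epsilon))$ for $\gamma\le2$ and by $\BO(\epsilon^{-(\gamma-2)})$ for $\gamma>2$. The second order is attained on $|x|^\gamma$ \cite{BauDao}. At the end of their Section 4 they observe that, for nonsmooth $f$, charging $1/\delta_k^2$ subgradients to each iteration gives a total far above the optimal one. This motivates their restarted scheme, which doubles $\mu$ after each epoch.

That observation concerns an upper estimate. Consecutive subproblems are nearly identical, so an inner routine with memory might solve all of them for about the price of one. We ask how far the estimate can be improved. The answer is that the factor contributed by the outer loop can be reduced to its square root, and no further.

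Earlier analyses of total cost add up bounds for the individual subproblems. This includes the warm-start analysis of Catalyst \cite{LinMai} and the optimized tolerance schedules of \cite{MacAnt}. Lower bounds for minimization \cite{NemYud,NemNes,GuzNem} apply to IPPA, but they do not account for the work needed to satisfy \eqref{ippa} at every iteration. Other recent savings come from changing the requirement on each step. Paing and Jacot \cite{PaiJac} replace accurate gradients by randomized multilevel estimators, and Liao and Zheng \cite{LiaZhe} analyze a bundle method with fixed proximal parameter under a model-error test. Square-root savings are known for powers of a symmetric matrix \cite{SacVis} and for approximate regularization paths \cite{GieMul}. To our knowledge, the oracle complexity of producing a sequence \eqref{ippa} has not been determined before.

\medskip
\noindent\textbf{Contributions}. Our upper bounds are deterministic. Our lower bounds hold for randomized algorithms with arbitrary queries, in sufficiently large dimension.

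\smallskip
\noindent\textit{Cost of $K$ iterations}. We show that $K$ iterations with tolerance $\delta$ and first step at most $D$ cost as much as $\min\{K,\sqrt KD/\delta\}$ inner solves, up to logarithms. The lower bound places this many independent hard subproblems inside one convex function, so that every sequence \eqref{ippa} must solve each of them. It follows that an epoch of $R/\delta$ iterations, as used in \cite{PatIro}, costs as much as $(R/\delta)^{2/3}$ inner solves.

\smallskip
\noindent\textit{Total complexity under $\gamma$-HG}. For $\gamma>2$ we determine the total complexity of IPPA in terms of its tolerance sequence. The best admissible tolerances give the exponent
\[
\frac{\gamma-2}{2}+\frac{2(\gamma-1)(1-\nu)}{1+3\nu},
\]
which exceeds the optimal one by $\frac{(\gamma-2)(1-\nu)}{2(1+3\nu)}$. Thus for $\nu<1$ no inner routine makes constant stepsize IPPA optimal. For $\nu=1$ the total bound $\BO(\epsilon^{-(\gamma-2)})$ of \cite{PatIro} improves to $\tilde\BO(\epsilon^{-(\gamma-2)/2})$, with iterates that still satisfy \eqref{ippa}.

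\smallskip
\noindent\textit{Momentum and relative errors}. The lower bound persists under arbitrary momentum coefficients in $[0,1]$, and under a relative error criterion.

\subsection{Notations and preliminaries}

Norms are Euclidean. The Moreau envelope is $F_\Lambda(x)=\min_z F(z)+\frac1{2\Lambda}\norm{z-x}^2$, and the minimizer is $\prox_\Lambda^F(x)$. The symbols $\tilde\BO,\tilde\Theta$ hide logarithmic factors, and $\asymp$ means equality up to constant factors. We put
\[
N_\nu(\delta)=1+\left(\frac{\mu L}{\delta^{1-\nu}}\right)^{\frac2{1+3\nu}},\qquad p_\nu=\frac{2(1-\nu)}{1+3\nu}.
\]
Up to a logarithm, $N_\nu(\delta)$ oracle calls suffice for one proximal step of accuracy $\delta$ (Lemma \ref{lem:inner}).

Replacing $F$ by $\mu F$ reduces everything to $\mu=1$. \emph{We keep $\mu$ in theorems and corollaries, and take $\mu=1$ in auxiliary results, algorithms and proofs.} We write $\prox=\prox_1^F$, $G_\Lambda=\nabla F_\Lambda$ and $g=G_1$, so that $g(x)=x-\prox(x)$. The following facts are standard. The envelope $F_\Lambda$ is convex, $G_\Lambda$ is $1/\Lambda$-Lipschitz and vanishes on $X^*$, and
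\begin{gather}
G_\Lambda(x)=u\iff u\in\partial F(x-\Lambda u),\label{resolvent}\\
F_1(y)\ge F_1(x)+\ip{g(x)}{y-x}+\tfrac12\norm{g(y)-g(x)}^2.\label{coco}
\end{gather}

\noindent\textit{Paper structure}. Section \ref{sec:env} studies the envelope along segments. Section \ref{sec:model} defines the cost of running IPPA. Section \ref{sec:K} gives the complexity of $K$ iterations, and Section \ref{sec:routine} describes the routine attaining it. Section \ref{sec:total} treats H\"olderian growth. Proofs are in the Appendix, and auxiliary results, including the hard instance, are in Appendix B.

\section{Moreau envelopes along segments}\label{sec:env}

Equal steps along a segment satisfy \eqref{ippa} when $g$ stays close to the step vector throughout the segment. We control the variation of $g$ through
\[
J(a,b)=\frac{F_1(a)+F_1(b)}2-F_1\Big(\frac{a+b}2\Big)\ge0,\qquad Q(a,b)=\ip{g(a)-g(b)}{a-b}\ge0 .
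\]
Quantities like $Q$ appear as error estimators for the implicit Euler scheme in \cite{NocSav}.

\begin{lemma}\label{lem:segment}
Let $z=(a+b)/2$ and $\bar g=(g(a)+g(b))/2$.

\noindent$(i)$ $J(a,b)\le Q(a,b)/4$, and for all $s\in[0,1]$,
\[
\norm{g((1-s)a+sb)-(1-s)g(a)-sg(b)}^2\le4J(a,b).
\]
$(ii)$ For every $z'\in\rset^n$,
\[
Q(a,z')+Q(z',b)=\tfrac12Q(a,b)+2\ip{g(z')-\bar g}{z'-z}.
\]
$(iii)$ For all $x,c\in\rset^n$, the function $\Lambda\mapsto\norm{G_\Lambda(x)}$ is nonincreasing, and $\Lambda\mapsto\Lambda\norm{G_\Lambda(x+(\Lambda-1)c)-c}$ is nondecreasing.
\end{lemma}
\begin{proof} See the Appendix. \end{proof}

Part $(i)$ controls a whole segment from its endpoint gradients and three envelope values. Part $(ii)$ explains the square root. If each midpoint is moved so that the last term is nonpositive, then every round of bisection doubles the number of segments and at least halves the sum of their $Q$'s. With $m$ segments, the average $Q$ has therefore decreased by a factor $m^2$.

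\section{Inexact Proximal Point algorithm and its implementations}\label{sec:model}

An \emph{IPPA sequence} is a finite sequence $x^0,x^1,\dots$ satisfying \eqref{ippa}. An \emph{implementation} is an algorithm that receives $\psi$, $x^0$ and the numerical parameters, queries $(f(x),f'(x))$ at points of its choice, and returns an IPPA sequence. Its cost is its worst-case number of queries. A randomized implementation must succeed with probability at least $1/2$ on every instance, in every dimension.

This definition contains every double-loop realization of IPPA with a first-order inner routine. It also permits keeping all past subgradients, looking ahead, and choosing the errors in \eqref{ippa} to simplify later subproblems. The next estimates hold for all such choices.

\begin{lemma}\label{lem:ippa}
$(i)$ Under $\gamma$-HG with $\gamma>1$, the distance $s=\dist_{X^*}(\prox(x))$ satisfies $s+\sigma s^{\gamma-1}\le\dist_{X^*}(x)$.

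\noindent$(ii)$ Every IPPA sequence with tolerances at most $\delta$ satisfies, for $K\ge1$,
\[
\norm{g(x^K)}^2\le\frac{2\norm{g(x^0)}\dist_{X^*}(x^0)}K+\delta^2(1+\ln K).
\]
\end{lemma}
\begin{proof} See the Appendix. \end{proof}

\section{Complexity of a fixed number of IPPA iterations}\label{sec:K}

Our first theorem needs no growth condition.

\begin{theorem}\label{th:K}
There are absolute constants $c,C,C_0>0$ with the following property. Let $0<\delta\le D$, and consider $K$ iterations with $\delta_k\equiv\delta$ on instances satisfying \eqref{holder} and $\norm{x^0-\prox_\mu^F(x^0)}\le D$. Put
\[
M=N_\nu(\delta)\,\min\Big\{K,\ \frac{\sqrt K\,D}{\delta}\Big\}.
\]
$(i)$ A deterministic implementation has cost at most $CM\log^{10}(2+K+D/\delta+\mu L/\delta^{1-\nu})$.

\noindent$(ii)$ If $K\ge C_0$, $D\ge C_0\delta$ and $\mu L\ge C_0\max\{\delta^{1-\nu},D^{1-\nu}K^{-\nu}\}$, then every randomized implementation has cost at least $cM$. This holds even if $f$ is differentiable and $\psi$ is the indicator function of a cylinder.
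\end{theorem}
\begin{proof} See the Appendix. \end{proof}

The threshold is $\delta=D/\sqrt K$. For smaller tolerances, solving the subproblems separately is optimal up to logarithms, whatever warm start is used. For larger ones, the work can be shared. If $\delta$ is a fixed small fraction of $D$, the entire run costs $\tilde\Theta(\sqrt K)$ inner solves.

In \cite{PatIro}, the length of an epoch that starts within distance $R$ of $X^*$ is bounded by $\lceil R/\delta\rceil$. The cost of that many iterations is as follows.

\begin{corollary}\label{cor:epoch}
Let $\dist_{X^*}(x^0)\le R$, $R\ge C\delta$ and $\mu L\ge C\delta^{1-\nu}\max\{1,(R/\delta)^{1/3-\nu}\}$, where $C$ is a large absolute constant. The least cost of $\lceil R/\delta\rceil$ iterations with tolerance $\delta$ is $\tilde\Theta\big((R/\delta)^{2/3}N_\nu(\delta)\big)$.
\end{corollary}
\begin{proof} See the Appendix. \end{proof}

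\section{Amortized inner routine}\label{sec:routine}

The routine behind Theorem \ref{th:K}$(i)$ guesses the position after $T$ iterations by one long proximal step. It then fills in the intermediate iterates by bisection, correcting each midpoint by another proximal step. The bisection is in the spirit of the sandwich algorithm for univariate convex functions \cite{Rot}.

Set
\[
H=\lceil\log_2K\rceil+3,\qquad\tau=\frac{\delta}{12H},\qquad\eta=\frac{\tau}{100H},\qquad\eta_0=\frac\eta H .
\]
Hats denote the estimates of Lemma \ref{lem:inner}. They satisfy $\norm{\hat G_\Lambda-G_\Lambda}\le\eta_0$ and $|\hat F_1-F_1|\le\eta_0^2/2$, hence $|\hat J-J|\le\delta^2/64$. An estimate with parameter $\Lambda$ is charged $\sqrt\Lambda$ \emph{units}.

The first procedure approximates a proximal step of size $\lambda$ on $F_1$. It increases the regularization geometrically, an idea used in \cite{All} to obtain small gradients.

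\medskip
\noindent\textbf{Algorithm 1:} $\Step(x,\lambda)$, for $\lambda\ge0$.
\begin{enumerate}\setlength\itemsep{0pt}
\item Set $x_0=x$ and $\Lambda_0=1+\lambda$.
\item While $\Lambda_i>1$, set $\Lambda_{i+1}=\max\{1,\Lambda_i/2\}$ and $x_{i+1}=x_i-(\Lambda_i-\Lambda_{i+1})\hat G_{\Lambda_i}(x_i)$.
\item Return the last point.
\end{enumerate}

\noindent\textbf{Algorithm 2:} $\Trial(x,T)$, for $T$ a power of two.
\begin{enumerate}\setlength\itemsep{0pt}
\item If $T=1$, accept the single step to $x^+=x-\hat g(x)$ and return.
\item Set $x^+=\Step(x,T)$ and $v=(x-x^+)/T$. Reject if $\norm{\hat g(x)-v}>2\tau$.
\item Process the segment $(x,x^+,T)$. A segment $(a,b,S)$ is processed as follows.
\begin{enumerate}
\item Reject the trial if $\norm{(a-b)/S-v}>\delta/4$.
\item If $S=1$ or $\hat J(a,b)\le\delta^2/32$, join $a$ to $b$ by $S$ equal steps.
\item Otherwise put $z=(a+b)/2$ and $c=(\hat g(a)+\hat g(b))/2$. Find the first $\Lambda\in\{1,2,4,\dots,2T\}$ such that
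\begin{equation}\label{test}
\norm{\hat G_\Lambda(z+(\Lambda-1)c)-c}\le\tau,
\end{equation}
and reject the trial if there is none. Set $\lambda=\Lambda-1$ and $z'=\Step(z+\lambda c,\lambda)$. Process $(a,z',S/2)$ and $(z',b,S/2)$.
\end{enumerate}
\item Reject whenever the next estimate would bring the charge above $C_2H\sqrt T$ units, where $C_2$ is a large absolute constant. If no rejection occurs, accept the $T$ steps.
\end{enumerate}

\noindent\textbf{Algorithm 3:} Amortized IPPA$(x^0,K,D,\delta)$.
\begin{enumerate}\setlength\itemsep{0pt}
\item If $K\le D^2/\delta^2$, perform $K$ trials with $T=1$ and return.
\item Let $T_0$ be the largest power of two not exceeding $K\delta^2/D^2$.
\item Run phases until at least $K$ steps have been accepted, and return the first $K$. A phase starts with $T=T_0$ and repeatedly calls $\Trial(x,T)$ at the current iterate $x$. An acceptance appends $T$ steps, and a rejection halves $T$. The phase ends after four consecutive acceptances.
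\end{enumerate}

Every accepted step satisfies \eqref{ippa} with the original stepsize. Rejections are rare, because each completed phase containing one decreases $\norm{g}^2$ by a fixed multiple of $\tau^2$.

\section{Total complexity under H\"olderian growth}\label{sec:total}

Fix $\gamma>2$, $\nu\in[0,1]$ and $\mu,\sigma,R,L>0$. Constants in this section may depend on these parameters. We consider all instances satisfying \eqref{holder}, $\gamma$-HG and $\dist_{X^*}(x^0)\le R$. For the lower bounds we assume $L\ge C_\gamma\sigma R^{\gamma-1-\nu}$, with $C_\gamma$ large and depending only on $\gamma$. If $\nu=1$ we also assume $\mu L\ge C_0$.

We call positive, nonincreasing tolerances \emph{admissible} if
\begin{equation}\label{admissible}
\delta_k\le\theta\max\Big\{(k+1)^{-\frac{\gamma-1}{\gamma-2}},\ \epsilon^{\gamma-1}\Big\}\qquad\forall k\ge0,
\end{equation}
where $\theta>0$ is a sufficiently small constant. On $\sigma|x|^\gamma$, the two terms are the orders of the exact step length at iteration $k$ and at distance $\epsilon$. A condition of this kind is natural, since a tolerance above the step length permits $x^{k+1}=x^k$. Let $\T(\epsilon)$ be the least cost of returning an IPPA sequence, of any length, whose last point is within $\epsilon$ of $X^*$.

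\begin{theorem}\label{th:growth}
For admissible tolerances define
\[
\Psi(K)=\max_{1\le k\le K}\ \delta_k^{-p_\nu}\min\Big\{k,\ \frac{k^{-\frac{\gamma}{2(\gamma-2)}}}{\delta_k}\Big\}.
\]
There are constants $c,C>0$, independent of the tolerances, such that for all sufficiently small $\epsilon$,
\[
c\,\Psi(c\epsilon^{2-\gamma})\le\T(\epsilon)\le\tilde\BO\big(\Psi(C\epsilon^{2-\gamma})\big).
\]
The logarithmic factor is a fixed power of $\log(1/\delta_K)$, where $K=\lceil C\epsilon^{2-\gamma}\rceil$.
\end{theorem}
\begin{proof} See the Appendix. \end{proof}

\begin{corollary}\label{cor:exponents}
$(i)$ All admissible tolerances have $\T(\epsilon)=\Omega\big(\epsilon^{-\frac{\gamma-2}2-p_\nu(\gamma-1)}\big)$. The choice $\delta_k=\theta(k+1)^{-\frac{\gamma-1}{\gamma-2}}$ attains this bound up to logarithms.

\noindent$(ii)$ The constant tolerance $\delta_k\equiv\theta\epsilon^{\gamma-1}$ has $\T(\epsilon)=\tilde\Theta\big(\epsilon^{-\frac{2(\gamma-1)(\gamma-2)}{3\gamma-4}-p_\nu(\gamma-1)}\big)$.
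\end{corollary}
\begin{proof} See the Appendix. \end{proof}

One might try to avoid the loss by extrapolating, as in \cite{Gul,LinMai}, or by measuring errors relative to the step, as in \cite{Roc}. The same lower bound applies.

\begin{theorem}\label{th:variants}
Reaching distance $\epsilon$ costs $\Omega\big(\epsilon^{-\frac{\gamma-2}2-p_\nu(\gamma-1)}\big)$ for every randomized implementation of either of the following schemes.

\noindent$(i)$ $\norm{x^{k+1}-\prox_\mu^F(\tilde x^k)}\le\mu\sigma\epsilon^{\gamma-1}$, where $\tilde x^k=x^k+\beta_k(x^k-x^{k-1})$ and $x^{-1}=x^0$. The implementation chooses and reports the coefficients $\beta_k\in[0,1]$.

\noindent$(ii)$ $\norm{x^{k+1}-\prox_\mu^F(x^k)}\le\frac1{40}\norm{x^k-\prox_\mu^F(x^k)}$.
\end{theorem}
\begin{proof} See the Appendix. \end{proof}

Table \ref{tab} compares the exponents. For example, with quartic growth and bounded subgradients its four rows read $8$, $7.5$, $7$ and $6$.

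\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.5}
\small
\begin{tabular}{l|c|c|c}
 & $\nu=0$ & general $\nu$ & $\nu=1$\\ \hline
Outer iterations $\times$ inner cost & $3\gamma-4$ & $\gamma-2+p_\nu(\gamma-1)$ & $\gamma-2$\\
IPPA, constant tolerance & $\frac{4(\gamma-1)(2\gamma-3)}{3\gamma-4}$ & $\frac{2(\gamma-1)(\gamma-2)}{3\gamma-4}+p_\nu(\gamma-1)$ & $\frac{2(\gamma-1)(\gamma-2)}{3\gamma-4}$\\
IPPA, best tolerances & $\frac{5\gamma-6}2$ & $\frac{\gamma-2}2+p_\nu(\gamma-1)$ & $\frac{\gamma-2}2$\\
Optimal methods \cite{NemNes,RouAsp} & $2(\gamma-1)$ & $\frac{2(\gamma-1-\nu)}{1+3\nu}$ & $\frac{\gamma-2}2$
\end{tabular}
\caption{Exponents of $1/\epsilon$ for $\gamma>2$. The middle rows are exact by Corollary \ref{cor:exponents}.}\label{tab}
\end{table}

\begin{remark}
The lower bounds measure the cost of obeying \eqref{ippa}; the minimizer of our hard instances is simply the origin. For $\nu<1$, an optimal scheme must therefore give up either the fixed stepsize, as the restarted method of \cite{PatIro} does, or the criterion \eqref{ippa} with admissible tolerances. Tests of the kind used in \cite{LiaZhe} are not covered. Very small tolerances are also costly: if $\nu<1$ and admissible tolerances decay geometrically, Theorem \ref{th:growth} gives $\T(\epsilon)\ge\exp(\Omega(\epsilon^{2-\gamma}))$.
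\end{remark}

\begin{remark}
Algorithm 3 uses $L$ and $\nu$, and its purpose is to show that the lower bounds are sharp. We have not optimized its logarithmic factors, and we do not know whether they can be removed.
\end{remark}

\section{Appendix}

\begin{proof}[Proof of Lemma \ref{lem:segment}]
$(i)$ Averaging the gradient inequalities at $a$ and $b$, evaluated at $z$, gives $J\le Q/4$. Let $x=(1-s)a+sb$ and $j(s)=(1-s)F_1(a)+sF_1(b)-F_1(x)$. The function $j$ is concave and vanishes at $0$ and $1$, so $j(s)\le2j(1/2)=2J$. By \eqref{coco},
\[
2j(s)\ge(1-s)\norm{g(a)-g(x)}^2+s\norm{g(b)-g(x)}^2\ge\norm{(1-s)g(a)+sg(b)-g(x)}^2 .
\]
$(ii)$ Substitute $a-z'=\frac{a-b}2-(z'-z)$ and $z'-b=\frac{a-b}2+(z'-z)$, and add.

\noindent$(iii)$ Let $\Lambda<\Lambda'$, $u=G_\Lambda(x)$ and $u'=G_{\Lambda'}(x)$. By \eqref{resolvent} and monotonicity of $\partial F$, $\ip{u-u'}{\Lambda u-\Lambda'u'}\le0$. Cauchy--Schwarz then gives $(\norm u-\norm{u'})(\Lambda\norm u-\Lambda'\norm{u'})\le0$. Hence $\norm{u'}\le\norm u$ and $\Lambda\norm u\le\Lambda'\norm{u'}$. For the second claim, apply the last inequality to $F-\ip c\cdot$ at the point $x-c$. By \eqref{resolvent}, its envelope gradient there is $G_\Lambda(x+(\Lambda-1)c)-c$.
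\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:ippa}]
$(i)$ Let $p=\prox(x)$. Every $x^*\in X^*$ satisfies $\ip{x-p}{p-x^*}\ge F(p)-F^*\ge\sigma s^\gamma$. Choosing $x^*$ nearest to $p$ gives $\norm{x-p}\ge\sigma s^{\gamma-1}$. Choosing it nearest to $x$ gives
\[
\dist_{X^*}^2(x)\ge\norm{x-p}^2+2\sigma s^\gamma+s^2\ge(s+\sigma s^{\gamma-1})^2.
\]
$(ii)$ We use suffix averages, as in \cite{ShaZha}. Put $p_i=\prox(x^i)$, $g_i=g(x^i)\in\partial F(p_i)$ and $v_i=p_{i-1}-p_i$. Since $\norm{g_i-v_i}=\norm{x^i-p_{i-1}}\le\delta$,
\begin{equation}\label{descent}
F(p_{i-1})-F(p_i)\ge\ip{g_i}{v_i}\ge\tfrac12(\norm{g_i}^2+\norm{v_i}^2-\delta^2).
\end{equation}
On the other hand, $F(p_j)-F(p_K)\le\ip{g_j}{p_j-p_K}\le\frac12\sum_{i=j+1}^K(\norm{g_j}^2+\norm{v_i}^2)$.

Let $A_j$ be the mean of $\norm{g_i}^2$ over $j\le i\le K$. Summing \eqref{descent} over $i>j$ and comparing gives $A_{j+1}\le\norm{g_j}^2+\delta^2$. Thus $A_{j+1}\le A_j+\delta^2/(K-j+1)$, and $\norm{g_K}^2=A_K\le A_1+\delta^2\ln K$. Finally, \eqref{descent} gives $A_1\le\delta^2+2(F(p_0)-F^*)/K$, and $F(p_0)-F^*\le\norm{g_0}\dist_{X^*}(p_0)\le\norm{g_0}\dist_{X^*}(x^0)$.
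\end{proof}

\begin{proof}[Proof of Theorem \ref{th:K}]
$(i)$ By Lemma \ref{lem:trial}$(i)$, Algorithm 3 returns an IPPA sequence. If $K\le D^2/\delta^2$, it uses $K$ units. Suppose now that $K>D^2/\delta^2$.

A phase uses at most $H$ values of $T$ and at most four trials for each. It therefore has at most $4H$ acceptances and costs $\BO(H\sqrt{T_0})$ units. A completed phase without rejection produces $4T_0$ steps, so there are $\BO(D^2/\delta^2)$ such phases. By Lemma \ref{lem:defect}$(i)$, each increases $\norm g^2$ by at most $8\eta^2\le\tau^2/1000$.

In any other completed phase, the last rejection is followed by four acceptances of half its length. The rejected trial has defect \eqref{defect} above $\tau^2$, by Lemma \ref{lem:trial}$(ii)$. Lemma \ref{lem:defect}$(ii)$, with $\omega=\tau/12$, shows that one of the four accepted trials has defect above $\tau^2/144$. By Lemma \ref{lem:defect}$(i)$, the phase decreases $\norm g^2$ by at least
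\[
\frac{\tau^2}{576}-8H\eta^2\ge\frac{\tau^2}{1000}.
\]
Initially $\norm g^2\le D^2$. So there are $\BO(D^2/\tau^2)$ phases, including a possibly unfinished one, and the total charge is $\BO(H^3\sqrt KD/\delta)$ units.

It remains to convert units to queries. By Lemma \ref{lem:defect}$(i)$, every trial starts at a point with $\norm{g(x)}^2\le D^2+2K\eta^2$. By Lemmas \ref{lem:segment}$(iii)$ and \ref{lem:step}, $\norm v\le\norm{g(x)}+2\eta$. The velocities $(a-b)/S$ that pass test 3(a) are within $\delta$ of $v$. By \eqref{anchors}, so are the vectors $c$ and the estimates used inside $\Step$. Hence all estimates are requested within $\BO(K^2D)$ of $x^0$, where $\norm g=\BO(K^2D)$. Lemma \ref{lem:inner} and $N_\nu(\eta_0)=\BO(H^6N_\nu(\delta))$ now give the bound.

\smallskip
$(ii)$ Apply Proposition \ref{prop:hard} with $\kappa=4/K$, $r=DK/8$, $R=2r$ and $w=C_1\max\{D,\delta/\sqrt\kappa\}$. Let $\phi(t)=\kappa t^2/2$ on $[-R,R]$, continued by its tangents. Then $\phi'(2r)=D$, and $\nabla\Phi$ has H\"older constant at most $4D^{1-\nu}K^{-\nu}$. Also $r/w\asymp\min\{K,\sqrt KD/\delta\}\ge\sqrt K$. Thus all hypotheses hold when $C_0$ is large.

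Start at $x^0=(2r,0)$. By part $(a)$, $\norm{g(x^0)}\le\norm{\nabla f(x^0)}=D$. By part $(b)$, while the first coordinate $t^k$ lies in $[r,2r]$,
\[
t^{k+1}\le\frac{t^k}{1+\kappa}+2\delta\le t^k-\frac D8.
\]
So $t^k\le r$ for some $k\le K$, and part $(d)$ applies to the sequence truncated there.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:epoch}]
For $k\le\lceil R/\delta\rceil$ we have $\dist_{X^*}(x^k)\le R+k\delta\le3R$ and $\delta\le3R/(k+1)$. Lemma \ref{lem:windows}, with $\alpha=0$ and $A=3R$, gives the upper bound, since $\min\{k,3R/(\delta\sqrt k)\}\le(3R/\delta)^{2/3}$. For the lower bound, apply Theorem \ref{th:K}$(ii)$ to the first $K=\lfloor(R/\delta)^{2/3}\rfloor$ steps, with $D=R/K$. The instance in its proof has $X^*=\{0\}$ and $\norm{x^0}=R/4$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:growth}]
Put $\alpha=1/(\gamma-2)$. Then $\alpha(\gamma-1)=\alpha+1$ and $\alpha+\frac12=\frac\gamma{2(\gamma-2)}$.

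\emph{Upper bound.} Choose $A\ge\max\{R,2^{\alpha+1}\}$ with $\sigma(A2^{-\alpha-1})^{\gamma-1}\ge\alpha A+1$, and let $K=\lceil(A/\epsilon)^{\gamma-2}\rceil$. For small $\theta$, \eqref{admissible} gives $\delta_k\le(k+1)^{-\alpha-1}$ for $k\le K$. We claim that every IPPA sequence has $\dist_{X^*}(x^k)\le A(k+1)^{-\alpha}$ for $k\le K$.

This is true for $k=0$. Assume it for $k$, and put $\bar s=A(k+2)^{-\alpha}-(k+1)^{-\alpha-1}$. Then
\[
\bar s\ge A2^{-\alpha-1}(k+1)^{-\alpha}\qquad\text{and}\qquad\bar s\ge A(k+1)^{-\alpha}-(\alpha A+1)(k+1)^{-\alpha-1}.
\]
Hence $\bar s+\sigma\bar s^{\gamma-1}\ge A(k+1)^{-\alpha}$. Lemma \ref{lem:ippa}$(i)$ gives $\dist_{X^*}(\prox(x^k))\le\bar s$, which proves the claim for $k+1$. In particular $x^K$ is within $\epsilon$ of $X^*$. Lemma \ref{lem:windows} bounds the cost by $\tilde\BO(\Psi(K))$.

\emph{Lower bound.} Let $\sigma'=2^{\gamma/2}\sigma$ and $\phi(t)=\sigma'|t|^\gamma$ on $[-R,R]$, continued by its tangents. Choose $c_1\in(0,R]$, and then $\theta\le1$, so small that
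\begin{equation}\label{c1}
\gamma\sigma'c_1^{\gamma-1}+2\theta\le c_1\alpha2^{-\alpha-1}.
\end{equation}
Fix $k$ with $k_0\le k\le c\epsilon^{2-\gamma}$, where $k_0$ is a large constant, and set
\[
\delta=\delta_k,\quad r=\tfrac12c_1(k+2)^{-\alpha},\quad\kappa=\phi''(r)\asymp k^{-1},\quad D=\phi'(2r)\asymp k^{-\alpha-1},
\]
and $w=C_1\max\{D,\delta/\sqrt\kappa\}$. For small $c$ we have $\epsilon\le r$ and $\delta_i\le\theta(i+1)^{-\alpha-1}$ for $i\le k$.

We check the hypotheses of Proposition \ref{prop:hard}. For small $\theta$ we have $\delta\le D$, $\rho\le R$, $\phi'(\rho)\le\rho$ and $L\ge C_1\delta^{1-\nu}$; when $\nu=1$ the last inequality is assumed. The H\"older constant of $\nabla\Phi$ is at most $\frac12C_\gamma\sigma R^{\gamma-1-\nu}\le L/2$. Finally,
\[
r/w\asymp\min\{k,k^{-\alpha-1/2}/\delta_k\}\ge\sqrt k,
\]
so $w\le r/4$ when $k_0$ is large. By part $(a)$, $F(0)=0$ and $F(x)\ge\Phi(x)\ge\sigma\norm x^\gamma$ on $\dom F$. Thus $\gamma$-HG holds with $X^*=\{0\}$.

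Start at $x^0=(R,0)$. We claim that $t^i\ge c_1(i+1)^{-\alpha}$ for $i\le k$. If this holds for some $i<k$, then part $(b)$, \eqref{Pbounds} and \eqref{c1} give
\[
t^{i+1}\ge P(t^i)-2\delta_i\ge c_1(i+1)^{-\alpha}-(\gamma\sigma'c_1^{\gamma-1}+2\theta)(i+1)^{-\alpha-1}\ge c_1(i+2)^{-\alpha}.
\]
So $t^i\ge2r$ for $i\le k$, and a successful sequence continues beyond $x^k$. Its tail from $x^k$ has tolerances at most $\delta$ and ends with first coordinate at most $r$. By part $(d)$, $\T(\epsilon)$ is at least a constant times the $k$-th term of $\Psi$. Each term with $k<k_0$ is at most $k_0$ times the $k_0$-th term, because the tolerances are nonincreasing. This completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:exponents}]
$(i)$ At $k=\lfloor c\epsilon^{2-\gamma}\rfloor$, admissibility gives $\delta_k=\BO(k^{-\alpha-1})$. So the $k$-th term of $\Psi$ is $\Omega(k^{1/2+p_\nu(\alpha+1)})$, which is the stated order. For $\delta_k=\theta(k+1)^{-\alpha-1}$, the $k$-th term is $\Theta(k^{1/2+p_\nu(\alpha+1)})$ for every $k$.

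$(ii)$ The two arguments of the minimum meet at $k=\delta^{-2(\gamma-2)/(3\gamma-4)}$, where $\delta=\theta\epsilon^{\gamma-1}$. This index is $o(\epsilon^{2-\gamma})$, since $2(\gamma-1)<3\gamma-4$. Both values of $\Psi$ in Theorem \ref{th:growth} therefore have order $k\delta^{-p_\nu}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:variants}]
Use Proposition \ref{prop:hard} with $r=\epsilon$, a cylinder of half-length $2r$, and $\phi(t)=\sigma'|t|^\gamma$ on $[-2r,2r]$, continued by its tangents. Take $x^0=(2r,0)$, $\delta=D=\phi'(2r)\ge\sigma\epsilon^{\gamma-1}$, $\kappa=\phi''(r)\asymp D/r$ and $w=C\sqrt{rD}$ with $C$ large. For small $\epsilon$ the hypotheses and $\gamma$-HG hold as before, and $(r/w)N_\nu(\delta)$ has the claimed order.

$(i)$ All iterates are within $\delta$ of the cylinder. Hence $|t^k|\le2r+D\le3r$ and $\norm{\tilde y^k}\le3(\rho+\delta)\le4\rho$. Part $(b)$ and \eqref{Pbounds} give
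\begin{equation}\label{inertial}
t^{k+1}\ge\min\{\tilde t^k,2r\}-3D .
\end{equation}
So $v_k=t^{k-1}-t^k$ satisfies $v_0=0$ and $v_{k+1}\le\max\{v_k,0\}+4D$. If $v_k=V>0$, then $v_{k-i}\ge V/2$ for $0\le i\le V/(8D)$. These decrements sum to at most $6r$, so $V\le10\sqrt{rD}$.

For each $j$, let $k$ be the first index with $\tilde t^k\le t_j+w/2$. By \eqref{inertial}, a successful sequence makes a step from such an index, and
\[
\tilde t^k\ge t^k-10\sqrt{rD}\ge t_j+w/2-3D-10\sqrt{rD}\ge t_j-w/2 .
\]
Thus $x^{k+1}$ solves level $j$, and part $(c)$ applies.

$(ii)$ Suppose $x^k$ is within $\delta$ of the cylinder. The exact proximal step changes $t$ by at most $3\delta$ and $y$ by at most $2\rho+\delta=37\delta$. The error allowed at this step is then at most $\delta$, so $x^{k+1}$ is also within $\delta$ of the cylinder. By induction, the sequence is an IPPA sequence with tolerance $\delta$, and part $(d)$ applies.
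\end{proof}

\subsection{Appendix B}

We use one published complexity result, the guarantee for the universal fast gradient method \cite{Nes}. Let $f$ satisfy \eqref{holder} with known $L,\nu$, and let $\chi$ be a closed convex function with available proximal mapping. From a point of $\dom\chi$ within $\varrho$ of a minimizer of $f+\chi$, one can reach objective error $\xi$ with $\BO\big(1+(L\varrho^{1+\nu}/\xi)^{2/(1+3\nu)}\big)$ oracle calls.

\begin{lemma}\label{lem:inner}
Given $x$, $\Lambda\ge1$, $\eta_0>0$ and $U\ge\norm{g(x)}$, one can estimate $G_\Lambda(x)$ within $\eta_0$ and $F_\Lambda(x)$ within $\Lambda\eta_0^2/2$ using $\BO\big(\sqrt\Lambda\,N_\nu(\eta_0)\log(2+L(\Lambda U)^\nu/\eta_0)\big)$ oracle calls.
\end{lemma}
\begin{proof}
Let $p=\prox_\Lambda^F(x)$. Then $p=\prox_\Lambda^\psi(x-\Lambda f'(p))$ for a suitable subgradient, and $\norm{x-p}\le\Lambda U$ by Lemma \ref{lem:segment}$(iii)$. So the starting point $\prox_\Lambda^\psi(x-\Lambda f'(x))$ is within $\Lambda L(\Lambda U)^\nu$ of $p$.

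Apply the cited result with $\chi=\psi+\frac1{2\Lambda}\norm{\cdot-x}^2$ and $\xi=\varrho^2/(8\Lambda)$. By strong convexity, this halves the distance bound $\varrho$. Repeat over bounds $\varrho=2^i\Lambda\eta_0$, ending with $i=1$. The last point has distance at most $\Lambda\eta_0$ from $p$ and objective error at most $\Lambda\eta_0^2/2$. Each stage costs $\BO\big(1+(L\Lambda^\nu/\eta_0^{1-\nu})^{2/(1+3\nu)}\big)$, and $2\nu/(1+3\nu)\le1/2$.
\end{proof}

\begin{lemma}\label{lem:step}
If $1+\lambda\le2K$, then $p=\Step(x,\lambda)$ costs $\BO(\sqrt{1+\lambda})$ units and satisfies
\[
\norm{g(p)-G_{1+\lambda}(x)}\le\eta,\qquad\norm{x-p-\lambda g(p)}\le\lambda\eta .
\]
\end{lemma}
\begin{proof}
Let $u_i=G_{\Lambda_i}(x_i)$. By \eqref{resolvent}, $u_i=G_{\Lambda_{i+1}}(x_i-(\Lambda_i-\Lambda_{i+1})u_i)$. The Lipschitz property gives $\norm{u_{i+1}-u_i}\le(\Lambda_i-\Lambda_{i+1})\eta_0/\Lambda_{i+1}\le\eta_0$. There are at most $H-1$ stages, so every $u_i$ and its estimate are within $H\eta_0=\eta$ of $g(p)$. The vector $x-p$ is a combination of these estimates with nonnegative weights of sum $\lambda$. The charges form a geometric series.
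\end{proof}

For a trial $(x,T)$, with endpoint $x^+$ and velocity $v=(x-x^+)/T$, define the \emph{defect}
\begin{equation}\label{defect}
\Gamma=\ip{g(x)-g(x^+)}{v}+\norm{g(x)-g(x^+)}^2 .
\end{equation}
Both terms are nonnegative. We have $\norm{v-g(x^+)}\le\eta$ if $T\ge2$, and $\norm{v-g(x)}\le\eta$ if $T=1$. In either case,
\begin{equation}\label{vel}
\norm{v-g(x)}\le\sqrt\Gamma+\eta .
\end{equation}

\begin{lemma}\label{lem:trial}
Let $T\le K$. $(i)$ An accepted trial consists of $T$ steps satisfying \eqref{ippa} with tolerance $\delta$. $(ii)$ If $C_2$ is large enough, every trial with $\Gamma\le\tau^2$ is accepted.
\end{lemma}
\begin{proof}
The case $T=1$ is immediate, so let $T\ge2$. For a split of $(a,b,S)$ put $u=g(z')-\bar g$. Since $\norm{c-\bar g}\le\eta$, \eqref{test} and Lemma \ref{lem:step} give
\begin{equation}\label{split}
\norm u\le\tau+3\eta,\qquad\norm{z'-z+\lambda u}\le2\lambda\eta .
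\end{equation}

$(i)$ Once the test in line 2 is passed, $g(x)$ and $g(x^+)$ are within $3\tau$ of $v$. By \eqref{split}, each level of splitting adds at most $2\tau$ to this bound. So every endpoint $a$ of a segment satisfies
\begin{equation}\label{anchors}
\norm{g(a)-v}\le(3+2H)\tau\le\delta/4 .
\end{equation}
A segment filled in line 3(b) with $S>1$ has $J\le\delta^2/16$. By Lemma \ref{lem:segment}$(i)$, $\norm{g-v}\le3\delta/4$ on the whole segment. If $S=1$, only its first endpoint matters. In both cases test 3(a) gives $\norm{g(x^k)-(x^k-x^{k+1})}\le\delta$ for each step, which is \eqref{ippa}.

$(ii)$ By \eqref{vel}, the test in line 2 is passed. The initial segment has $Q\le T\tau^2$. Consider any segment with $Q=Q(a,b)\le T\tau^2$ that reaches line 3(c).

Suppose \eqref{test} fails at some $\Lambda=1+\lambda$, and let $G=G_\Lambda(z+\lambda c)$. Then $\norm{G-c}\ge\tau-\eta$, and $g(z+\lambda(c-G))=G$ by \eqref{resolvent}. Lemma \ref{lem:segment}$(ii)$ at this point gives
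\[
0\le Q/2-2\lambda\ip{G-\bar g}{G-c}\le Q/2-\lambda\tau^2 .
\]
So $\lambda\le T/2$. In particular the test holds at $\Lambda=2T$, and the search succeeds.

Now let $\Lambda=1+\lambda$ be the selected value. If $\lambda>0$, the test failed at $\Lambda/2$. Lemma \ref{lem:segment}$(iii)$ then gives $\norm u\ge(\tau-\eta)/2-2\eta\ge2\tau/5$, and \eqref{split} gives $2\ip u{z'-z}\le-\lambda\tau^2/4$. The last inequality is trivial for $\lambda=0$. Writing $Q_1,Q_2$ for the two new segments, we obtain
\begin{equation}\label{halving}
Q_1+Q_2+\lambda\tau^2/4\le Q/2 .
\end{equation}
By induction, all segments have $Q\le T\tau^2$, and all splits satisfy \eqref{halving}.

Put $q=Q/S$ and $q_i=2Q_i/S$. By \eqref{split} and \eqref{halving}, the velocity of the $i$-th new segment differs from $(a-b)/S$ by
\[
\frac{2\norm{z'-z}}S\le\frac{4\lambda\tau}S\le\frac8\tau(q-q_i).
\]
These bounds telescope along each branch, and initially $q\le\tau^2$. So every velocity is within $8\tau\le\delta/4$ of $v$, and test 3(a) never rejects.

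A segment that is split has $Q\ge4J\ge\delta^2/16\ge\tau^2$. By \eqref{halving}, $\Lambda\le3Q/\tau^2$. The split and the tests of its two children therefore cost $\BO(\sqrt Q/\tau)$ units. At depth $j$ there are at most $2^j$ segments, and their $Q$'s sum to at most $2^{-j}T\tau^2$. By Cauchy--Schwarz, each depth costs $\BO(\sqrt T)$ units. Including line 2, the total is $\BO(H\sqrt T)$, so the budget is respected.
\end{proof}

\begin{lemma}\label{lem:defect}
$(i)$ Every trial satisfies $\norm{g(x)}^2-\norm{g(x^+)}^2\ge\Gamma/4-2\eta^2$.

\noindent$(ii)$ Let $\omega\ge\eta$. If four successive accepted trials of length $T$, starting at $x$, have defects at most $\omega^2$, then $\Trial(x,2T)$ has defect at most $132\omega^2$.
\end{lemma}
\begin{proof}
$(i)$ Put $d=g(x)-g(x^+)$ and $q=\ip dv\ge0$. If $T\ge2$, the left side is $2\ip d{g(x^+)}+\norm d^2\ge2q+\frac12\norm d^2-2\eta^2$. If $T=1$, it is $2\ip d{g(x)}-\norm d^2\ge2q-\frac32\norm d^2-2\eta^2$, and $q\ge\norm d^2$ by \eqref{coco}. Both bounds imply the claim.

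$(ii)$ Let $x=x_0,x_1,\dots,x_4$ be the successive endpoints, $g_i=g(x_i)$, and $v_1,\dots,v_4$ the velocities, with mean $\bar v$. Then $\norm{g_i-g_{i-1}}\le\omega$, and \eqref{vel} gives $\norm{v_i-g_0}\le5\omega$. Therefore
\[
\ip{g_0-g_4}{g_0}=\sum_{i=1}^4\ip{g_{i-1}-g_i}{v_i+(g_0-v_i)}\le24\omega^2 .
\]
Let $x^+,v,d,q$ refer to $\Trial(x,2T)$. Since $x^+-x_4=2T(2\bar v-v)$, monotonicity of $g$ gives
\[
\ip d{2\bar v-v}\le\ip{g_0-g_4}{2\bar v-v}.
\]
As $\norm{v-g_0+d}\le\omega$, the vector $2\bar v-v$ is within $11\omega$ of $g_0+d$ and within $12\omega$ of $v+2d$. Hence
\[
q+2\norm d^2-12\omega\norm d\le24\omega^2+4\omega\norm d+44\omega^2 .
\]
It follows that $q+\norm d^2\le68\omega^2+16\omega\norm d-\norm d^2\le132\omega^2$.
\end{proof}

The next lemma applies Theorem \ref{th:K}$(i)$ on dyadic ranges of iterations.

\begin{lemma}\label{lem:windows}
Fix $\alpha\ge0$ and let the tolerances be nonincreasing. Suppose that, for $k\le K$, $\delta_k\le A(k+1)^{-\alpha-1}$ and every IPPA sequence has $\dist_{X^*}(x^k)\le A(k+1)^{-\alpha}$. Then $K$ iterations can be implemented at cost
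\[
\tilde\BO\Big(\max_{1\le k\le K}N_\nu(\delta_k)\min\{k,Ak^{-\alpha-1/2}/\delta_k\}\Big).
\]
The logarithmic factor is a fixed power of $\log(2+K+A/\delta_K+L/\delta_K^{1-\nu})$.
\end{lemma}
\begin{proof}
Let $s_k=\norm{g(x^k)}$, so $s_0,s_1\le A$. Lemma \ref{lem:ippa}$(ii)$, started at $x^k$, gives
\[
s_{2k}^2\le2Ak^{-\alpha-1}s_k+A^2k^{-2\alpha-2}(1+\ln k).
\]
Choose $B\ge1$ with $2B+1\le4^{-\alpha-1}B^2$. By induction over powers of two, $s_k\le D_k:=BAk^{-\alpha-1}\sqrt{1+\ln k}$. Compute the first step with tolerance $\delta_1$. For each power of two $k<K$, go from $x^k$ to $x^{k'}$, where $k'=\min\{2k,K\}$, by Theorem \ref{th:K}$(i)$ with parameters $D_k$ and $\delta_{k'}$. Up to logarithms, each of these $\BO(\log 2K)$ calls costs at most the term with index $k'$.
\end{proof}

We finish with the hard instance. Its building block is the classical maximum of linear forms \cite{NemYud}, with offsets and local smoothing as in \cite{GuzNem} and random directions as in \cite{WooSre}. Adding small bumps to a strictly convex function is familiar from entropy lower bounds \cite{Bro}. Here each bump switches on a separate block, and we show that every IPPA sequence passing the bump has to solve that block.

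Write $x=(t,y)\in\rset\times\rset^{n-1}$. Let $\phi$ be an even, convex, differentiable function with $\phi(0)=0$, and put $\Phi(t,y)=\phi(t)+\phi(\norm y)$. Let $P$ be the proximal mapping of $\phi$ restricted to $[-R,R]$. Both $P$ and $t\mapsto t-P(t)$ are nondecreasing and nonexpansive, $P$ is odd, and
\begin{equation}\label{Pbounds}
t-\phi'(t)\le P(t)\le t\qquad(0\le t\le R).
\end{equation}

\begin{proposition}\label{prop:hard}
There are absolute constants $c,C_1>0$ with the following property. Let $\delta,\kappa,r,w>0$, $R\ge2r$, $\rho=18\delta$ and $D=\phi'(2r)$. Assume that $\phi$ is $C^2$ with $\phi''\ge\kappa$ on $(r,2r)$, that $\nabla\Phi$ is $\nu$-H\"older with constant $L/2$, and that
\[
\phi'(\rho)\le\rho,\qquad\delta\le D,\qquad C_1\max\{D,\delta/\sqrt\kappa\}\le w\le r/4,\qquad L\ge C_1\delta^{1-\nu}.
\]
Put $m=\lfloor r/(4w)\rfloor$ and $t_j=r+(4j-2)w$ for $1\le j\le m$. Let $\psi$ be the indicator function of $\{|t|\le R,\ \norm y\le\rho\}$. For large $n$ there is a family of differentiable convex functions $f$ satisfying \eqref{holder} such that:

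\smallskip
\noindent$(a)$ $f\ge\Phi$. At points $(t,0)$ with $t\notin(r,2r)$, $f=\Phi$ and $\nabla f=\nabla\Phi$.

\noindent$(b)$ The first coordinate of $\prox(t,y)$ is within $\delta$ of $P(t)$.

\noindent$(c)$ Say that $z$ \emph{solves level $j$} if $\norm{z-\prox(t,y)}\le\delta$ for some $(t,y)$ with $|t-t_j|\le w/2$ and $\norm y\le4\rho$. Suppose that, on every member of the family, a randomized algorithm returns with probability at least $1/2$ points $z_1,\dots,z_m$ such that each $z_j$ solves level $j$. Then its cost is at least $c(r/w)N_\nu(\delta)$.

\noindent$(d)$ The same bound holds for returning an IPPA sequence with tolerance $\delta$ that starts with $t\ge2r$ and ends with $t\le r$.
\end{proposition}

\begin{proof}
\emph{Construction.} Fix a $C^2$ function $B:\rset\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $(-2,2)$. The intervals $I_j=(t_j-2w,t_j+2w)$ are disjoint subsets of $(r,2r)$. Set
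\[
N=\Big\lfloor\Big(\frac L{C_1\delta^{1-\nu}}\Big)^{\frac2{1+3\nu}}\Big\rfloor\ge1,\qquad h=\frac{6\delta}{\sqrt N},\qquad s=\frac h{2N},\qquad\ell=\frac{13\rho^2}h .
\]
The family is indexed by orthonormal systems $\{u_{ij}:1\le i\le N,\ 1\le j\le m\}$ in $\rset^{n-1}$. Define the pieces
\[
a_0=0,\qquad a_\infty=\sqrt{\norm y^2+\rho^2}-2\rho,\qquad a_{ij}=\ip{u_{ij}}y+h\Big(4B\Big(\frac{t-t_j}w\Big)-2-\frac iN\Big).
\]
Let $\iota$ range over their indices, let $\Delta$ be the corresponding simplex, and put
\[
f=\Phi+W,\qquad W(x)=\ell\max_{\pi\in\Delta}\Big\{\sum_\iota\pi_\iota a_\iota(x)+\frac s2\big(1-\norm\pi^2\big)\Big\}.
\]
The maximizer $\pi(x)$ is the projection of $a(x)/s$ onto $\Delta$, and $\nabla W=\ell\sum_\iota\pi_\iota\nabla a_\iota$. It has the form $\pi_\iota=\max\{a_\iota-\zeta,0\}/s$ for a scalar $\zeta$. Since $\pi_\iota\le1$, we have $\zeta\ge\max_\iota a_\iota-s$. Hence
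\begin{equation}\label{inactive}
a_\iota(x)\le a_{\iota'}(x)-s\ \text{ for some }\iota'\quad\Longrightarrow\quad\pi_\iota(x)=0 .
\end{equation}
Deleting pieces with $\pi_\iota(x)=0$ changes neither $W(x)$ nor $\nabla W(x)$.

\smallskip
\emph{Convexity and smoothness.} We have $\ell|\partial_t^2a_{ij}|\le52\rho^2\norm{B''}_\infty/w^2\le\kappa$, and this derivative vanishes outside $I_j$. So each $\Phi+\ell a_\iota$ is convex. The function $f$ is a maximum of convex combinations of these functions plus constants, so it is convex.

The Jacobian of $x\mapsto a(x)$ has norm $\BO(1)$. Indeed, the $u_{ij}$ are orthonormal, $\norm{\nabla a_\infty}\le1$, and the $t$-column has at most $N$ nonzero entries, each of size $\BO(h/w)$. Thus $\pi$ is $\BO(1/s)$-Lipschitz. Each $\nabla a_\iota$ is $\BO(1/\delta)$-Lipschitz, and $s\le3\delta$. Consequently $\nabla W$ has norm $\BO(\ell)$ and is $\BO(\ell/s)$-Lipschitz. Its $\nu$-H\"older constant is
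\[
\BO(\ell s^{-\nu})=\BO\big(\delta^{1-\nu}N^{(1+3\nu)/2}\big),
\]
which is at most $L/2$ for large $C_1$. This proves \eqref{holder}.

\smallskip
\emph{Parts $(a)$ and $(b)$.} Putting all the weight on $a_0$ shows $W\ge0$. At the points in $(a)$, all other pieces are at most $-s$, so $W$ and $\nabla W$ vanish by \eqref{inactive}. Next let $p=(t_p,y_p)=\prox(t,y)$. Optimality in the first coordinate means $t_p=P(t-\partial_tW(p))$. Since $|\partial_tW|\le52\rho^2\norm{B'}_\infty/w\le\delta$, part $(b)$ follows.

\smallskip
\emph{The proximal point at level $j$.} Suppose $|t-t_j|\le w/2$ and $\norm y\le4\rho$. We claim that
\begin{equation}\label{forced}
\ip{u_{ij}}{y_p}\le-h/2\qquad(1\le i\le N).
\end{equation}
By $(b)$ and \eqref{Pbounds}, $|t_p-t|\le D+\delta\le w/2$, so $B((t_p-t_j)/w)=1$. The vector $y^\circ=-3h\sum_iu_{ij}$ has norm $\rho$. At $(t_p,y^\circ)$, every piece except $a_0$ is at most $-h$. Optimality of $y_p$ over the ball gives
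\[
\ip{\nabla_yW(p)}{y_p-y^\circ}\le\ip{y-y_p-\nabla_y\Phi(p)}{y_p-y^\circ}\le6\rho\cdot2\rho=12\rho^2 .
\]
If $\pi_0(p)=0$, then $\zeta\ge0$, so all pieces with positive weight are positive at $p$. The pieces are convex in $y$, so the left side would be at least $\ell h=13\rho^2$. Therefore $\pi_0(p)>0$. By \eqref{inactive}, $a_{ij}(p)<s\le h/2$. Since $a_{ij}(p)\ge\ip{u_{ij}}{y_p}+h$, this proves \eqref{forced}.

\smallskip
\emph{Part $(c)$.} Consider an algorithm with at most $mN/2$ queries, and draw the orthonormal system uniformly. Run the algorithm against the following simulated oracle. At a query with $t\in I_j$, reveal the first unrevealed vector among $u_{1j},\dots,u_{Nj}$, if there is one. Answer every query using only $a_0$, $a_\infty$ and the pieces revealed so far.

Let $\mathcal E$ be the following event: for every query or output point $(t,y)$, and every vector $u$ that is unrevealed when that point is chosen,
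\[
|\ip uy|\le\frac s{16\rho}\norm y .
\]
Condition on the algorithm's randomness and the revealed vectors. The next point is then fixed, and each unrevealed vector is uniform on the unit sphere of a subspace of dimension at least $n-1-mN$. So $\mathbb E\ip uy^2\le\norm y^2/(n-1-mN)$. Markov's inequality and a union bound over at most $2(mN)^2$ pairs give $\Pr(\mathcal E)\ge3/4$ for large $n$.

On $\mathcal E$, the simulated answers are the true ones. By \eqref{inactive}, it suffices to check that each omitted piece lies at least $s$ below another piece. There are three cases.
\begin{itemize}\setlength\itemsep{0pt}
\item If $\norm y>8\rho$, an omitted piece is at most $\norm y/2+2h\le\norm y-2\rho-s\le a_\infty-s$.
\item If $\norm y\le8\rho$ and $t\notin I_j$, an omitted piece $a_{ij}$ is at most $s/2-2h\le a_0-s$.
\item If $\norm y\le8\rho$, $t\in I_j$ and $u_{ij}$ has just been revealed, then for $i'>i$ we have $a_{i'j}-a_{ij}\le s-h/N=-s$.
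\end{itemize}
By induction on the queries, the real and simulated runs coincide on $\mathcal E$.

Each query reveals at most one vector, so some group $j$ ends with at least $N/2$ unrevealed vectors. Suppose $\mathcal E$ holds and $z_j$ solves level $j$. Then its $y$-part has norm at most $\rho+\delta$, so its product with each unrevealed $u_{ij}$ is at least $-s/2\ge-h/4$. By \eqref{forced}, its distance from the corresponding proximal point is at least
\[
\frac h4\sqrt{\frac N2}=\frac{3\delta}{2\sqrt2}>\delta,
\]
a contradiction. The average success probability is thus at most $1/4$, and the same bound holds for some fixed member of the family. So more than $mN/2\ge c(r/w)N_\nu(\delta)$ queries are needed.

\smallskip
\emph{Part $(d)$.} For each $j$, let $k\ge1$ be the first index with $t^k\le t_j+w/2$. Then $\norm{y^k}\le\rho+\delta$. By $(b)$, monotonicity of $P$ and \eqref{Pbounds},
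\[
t^k\ge P(t_j+w/2)-2\delta\ge t_j+w/2-3D\ge t_j-w/2>r .
\]
So $x^k$ is not the last point, and $x^{k+1}$ solves level $j$. These $m$ points can be read from the sequence without further queries, and $(c)$ applies.
\end{proof}

\end{document}
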